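# Exact Online Learning of the Optimal Sample Size in Repetitive Scenario Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a scenario program is solved repeatedly, one would like to learn the smallest number $N_\star$ of scenarios that meets a given risk tolerance with a given confidence. For fixed-complexity problems, Berger and Jungers obtained sample sizes that almost surely end up within one of $N_\star$, using exact risk evaluations and an upper bound on $N_\star$. We give an algorithm that almost surely ends up using exactly $N_\star$ scenarios and needs neither. It applies to all non-degenerate programs, convex or not, and to all convex programs once the admissible sample sizes exceed the dimension. The expected total number of steps with a wrong sample size is finite, and we bound it explicitly. A variant started from a safe sample size converges without ever using an unsafe one, with high probability. The algorithm solves one program per step, and occasionally lets several steps share part of their scenarios. We prove that no algorithm based on independent samples and their risks can have these convergence properties.

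## I. INTRODUCTION

This paper studies how many scenarios should be used in a design problem that is solved again and again. Scenario design replaces a random constraint by $N$ independent samples of it and optimizes subject to these samples [2], [3]. The *risk* of the solution is its probability of violating a new constraint. Too few scenarios make the risk large, while too many make the program expensive and its solution conservative. The ideal choice is the smallest size $N_\star$ for which the risk is at most $\epsilon$ with probability at least $\beta$. It depends on the unknown distribution.

Berger and Jungers [1] proposed to learn $N_\star$ across repetitions, by fitting a Beta distribution to the observed risks. Their main result [1, Theorem 1] concerns problems of *fixed complexity* $d$, for which the Beta model is exact. It assumes exact risk evaluations, $\epsilon<\beta$, and a known bound $N_{\max}\ge N_\star$. It states that, almost surely, the fitted parameter tends to $d$ and the size $N_t$ used at step $t$ eventually lies in $[N_\star-1,N_\star+1]$. They report a convex example of non-fixed complexity on which the required confidence is missed. They leave open how to treat such problems, how to remove $N_{\max}$, and how to account for the samples spent on risk evaluation.

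We answer these three questions. The main obstacle is that, without a parametric model, the risks seen at one size need not determine the behavior of smaller sizes. The confidence need not even be monotone in the size. It may therefore seem necessary to keep trying sizes that are too small.

We avoid this by sharing scenarios. Suppose that several steps use the same $n$ scenarios, each completed by $N-n$ new ones. Every one of these steps solves an ordinary program with $N$ i.i.d. scenarios. Yet the *cheapest* of their solutions reveals the risk distribution at size $n$. An algorithm that runs at size $N_\star$ can thus keep confirming that all smaller sizes are inadequate (Section III). The resulting Theorem 1 (Section IV) compares with [1] as follows.

| | [1, Theorem 1] | Theorem 1 below |
|---|---|---|
| Problems | fixed complexity | all non-degenerate programs; all convex programs (sizes above the dimension); all programs with a discrete distribution |
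| Eventual size | within one of $N_\star$ | exactly $N_\star$ |
| Risk evaluation | exact | from scenarios already drawn |
| Bound on $N_\star$ | required | not required |
| Number of wrong steps | no bound | finite expectation |

Theorem 2 gives the safe variant. Theorem 3 (Section V) shows that independent samples do not suffice, and that our one structural assumption cannot be dropped.

### Comparison with the literature

The closest work is [1], and we know of no later extension of its theorem. The wait-and-judge theory [4], [5] and its recent developments [6], [7] certify one solution from its observed complexity. The iterative schemes of [8]–[10] also produce one certified solution, using validation samples or complexity information. None of them learns $N_\star$.

Identities that link different sample sizes are classical; see [11] and [7, Section 2.4]. They rest on the fact that adding satisfied constraints does not move the solution, which is also our starting point. The new ingredient is Lemma 1. It recovers the risk distribution at a smaller size without solving a smaller program or counting support constraints.

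Finding $N_\star$ resembles the bandit problem of finding the first arm whose mean exceeds a threshold. There, logarithmically many wrong pulls are unavoidable even when the means are monotone [12]. Our selection rule uses the upper-confidence principle [13]. Lattimore and Munos [14] showed that regret can be bounded when the best arm is informative about the others, and scenario sharing creates this situation. Our lower bounds use changes of measure in the manner of [15].

*Notation.* Concatenated lists are written $(S,R)$, and $\mathbf 1[\cdot]$ is an indicator. Logarithms are natural. The letter $c$ denotes absolute constants whose value may change between occurrences.

## II. PROBLEM STATEMENT

Let $\mathsf X$ be a standard Borel space, $J:\mathsf X\to\mathbb R$ a cost, and $\mathsf P$ a probability on a set $\mathcal G$ of functions $g:\mathsf X\to\mathbb R$. As in the theorem of [1], these data do not vary with time. A point $x$ *satisfies* a list $S$ of constraints if $g(x)\le0$ for all $g\in S$. The scenario program is

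$$\min_{x\in\mathsf X}\ J(x)\quad\text{s.t.}\quad x\text{ satisfies }S.\tag{1}$$

Following [1], we assume that it has a unique solution $\mathsf A(S)$ for every finite list $S$. The maps $J$, $\mathsf A$ and $(g,x)\mapsto g(x)$ are assumed measurable. Uniqueness gives two facts:

$$\text{if }x\text{ satisfies }S,\text{ then }\mathsf A(S)=x\text{ or }J(\mathsf A(S))<J(x);\tag{2}$$

$$\mathsf A(S,R)=\mathsf A(S)\text{ if }\mathsf A(S)\text{ satisfies }R,\quad\text{and otherwise }J(\mathsf A(S,R))>J(\mathsf A(S)).\tag{3}$$

In particular, if a list and a sublist have the same solution, so does every list between them.

The risk of $x$ is $V(x)=\mathsf P[g(x)>0]$. Its distribution function at size $n$ is

$$C(v,n)=\mathsf P^n\{S:V(\mathsf A(S))\le v\}.$$

Fix $\epsilon,\beta\in(0,1)$ and a smallest admissible size $N_{\min}\ge1$. One may take $N_{\min}=1$ except for some degenerate problems. Define

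$$N_\star=\min\{n\ge N_{\min}:C(\epsilon,n)\ge\beta\},$$

and assume throughout that it is finite.

**Problem 1.** At each step $t$, choose a size $N_t$ and solve (1) once, with $N_t$ i.i.d. scenarios, to obtain a solution $x_t$. Draw no other scenarios. Ensure that, almost surely, $N_t=N_\star$ for all large $t$.

We write $M_T=|\{t\le T:N_t\ne N_\star\}|$ for the number of wrong steps, allowing $T=\infty$.

**Example 1.** Minimize $\sum_i x^{(i)}$ over $[0,1]^d$, $d\ge2$, subject to $x\ge u$ componentwise. If $u$ is uniform, the number of scenarios that determine the solution is random. If $u$ takes finitely many values, ties allow several sublists to determine it. Neither problem has fixed complexity. Our results cover both with $N_{\min}=1$. ◁

**Remark 1.** The notation of [1] also admits approximate solvers, but the Beta law behind its theorem does not hold for all of them. For $x\ge u$ with $u$ uniform on $[0,1]$, the solver $1+\max_i u_i$ has fixed complexity one and risk zero. We therefore work with exact solutions.

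## III. PROPOSED APPROACH

We describe the data collected, the confidence bounds on $C(\epsilon,n)$ built from them, and the choice of the next size.

### A. Data collection

Each size $N$ has its own schedule. The $j$-th use of $N$ is a *reuse step* if $N>N_{\min}$ and $j\in\{4,9,16,\dots\}$. Otherwise it is a *fresh step*.

A fresh step draws $N$ new scenarios. The solution of the $i$-th fresh step of size $N$ is recorded as the *output* $y_{N,N,i}$.

The reuse steps of size $N$ work through a sequence of *trials* $(N,n,i)$. These are ordered by $i=1,2,\dots$ and, for each $i$, by $n=N-1,\dots,N_{\min}$. Trial $(N,n,i)$ takes $i$ reuse steps. It draws a list $S\sim\mathsf P^n$ and independent lists $R_1,\dots,R_i\sim\mathsf P^{N-n}$, and its steps compute

$$\mathsf A(S,R_1),\ \dots,\ \mathsf A(S,R_i).$$

Its output $y_{N,n,i}$ is the cheapest of these solutions (the first, if there are several). Nothing from a trial influences the choice of sizes until the trial has ended.

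Let $k_t(N,n)$ be the number of outputs $y_{N,n,i}$ available before step $t$. For $N>N_{\min}$, the first $j\ge1$ uses of $N$ include $\lfloor\sqrt j\rfloor-1$ reuse steps. The trials with $i\le k$ need at most $(N-1)k^2$ of them. Hence:

- **(S1)** At least $3j/4$ of the first $j$ uses of any size are fresh.
- **(S2)** After $N^2k^4$ uses of $N$, we have $k_t(N,n)\ge k$ for all $N_{\min}\le n\le N$.

We may regard all scenarios as drawn in advance. The $r$-th fresh step overall reads the beginning of the $r$-th row of an infinite i.i.d. array, and each trial has its own separate scenarios. The trial outputs are then independent, and are defined whether or not the algorithm reaches them. A row is independent of everything that precedes its use, including the size assigned to it. The fresh outputs of a given size are therefore i.i.d., after completion by independent copies if there are only finitely many.

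The event that step $t$ has size $N$ and uses a specified row, or is a specified step of a specified trial, does not depend on the scenarios of that row or trial. So, given $N_t$, the scenarios of step $t$ are i.i.d., and

$$\Pr[V(x_t)\le\epsilon\mid N_t]=C(\epsilon,N_t).\tag{4}$$

### B. Confidence bounds

Let $h_r$ be the first scenario of the $r$-th fresh step. By (S1), at least $\lceil t/2\rceil$ of these are available before step $t\ge2$. Given $\delta\in(0,1)$ and the initial size $N_1$, put

$$\hat V_t(x)=\frac1{\lceil t/2\rceil}\sum_{r=1}^{\lceil t/2\rceil}\mathbf 1[h_r(x)>0],\qquad \lambda_t=\log\frac{6(N_1+t)^6}{\delta},\qquad \eta_t=2\sqrt{\frac{\lambda_t}{t}}.$$

Whenever $k=k_t(N,n)\ge1$, set $m=N-n$ and

$$U_t(N,n)=\frac1k\sum_{i=1}^k\mathbf 1[\hat V_t(y_{N,n,i})\le\epsilon+\eta_t]+\sqrt{\frac{\lambda_t}{k}}+\frac{(1-\epsilon)^{-m}}{k},$$

$$L_t(N,n)=\frac1k\sum_{i=1}^k\mathbf 1[\hat V_t(y_{N,n,i})\le\epsilon-\eta_t]-\sqrt{\frac{\lambda_t}{k}}-b_k(N,n).$$

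Here $b_k(N,N)=0$, and $b_k(N,n)=(1-\epsilon)^{-2m}/k+2nk^{-1/(2m)}$ for $n<N$.

For comparison with [1], we also define a complexity estimate, which the algorithm does not use. When $k=k_t(N_t,N_t)\ge1$, let

$$\theta_t=\frac{N_t+1}{k}\sum_{i=1}^k\hat V_t(y_{N_t,N_t,i}).$$

### C. Update of the sample size

We consider two rules.

- **Optimistic rule.** Start with $N_1=N_{\min}$. For $t\ge2$, let $N_t$ be the smallest $n\ge N_{\min}$ such that no available $U_t(N,n)$ is below $\beta$.
- **Cautious rule.** Start with a given $N_1\ge N_{\min}$. For $t\ge2$, let $N_t$ be the smallest $n$ such that some available $L_t(N,n)$ is at least $\beta$. If there is none, let $N_t=N_1$.

There are no data on sizes larger than all those used so far. Both rules are therefore well defined, and $N_t<N_1+t$.

> **Algorithm 1: Repetitive design with shared scenarios**
>
> For $t=1,2,\dots$:
> 1. Choose $N_t$ by the selected rule.
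> 2. Form the next list in the schedule of size $N_t$.
> 3. Solve (1) for this list and return the solution $x_t$.
> 4. If the step is fresh or ends a trial, record its output.

## IV. ANALYSIS OF THE ALGORITHM

We first recall three classes of problems [1], [4], [16]. A *support constraint* of a list is one whose removal changes the solution.

**Definition 1.** Each of the following properties is required almost surely, for i.i.d. lists of every length. A problem is *non-degenerate* if the support constraints alone give the same solution as the list. It is *$d$-compressible* if some sublist of length at most $d$ gives the same solution. It has *fixed complexity $d\ge1$* if, whenever the list has length at least $d$, exactly one sublist of length $d$ gives the same solution.

Our assumption is much weaker than fixed complexity.

**Definition 2.** A problem is *jump-free* if, for every $n\ge N_{\min}$ and independent $S\sim\mathsf P^n$ and $g,g'\sim\mathsf P$,

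$$\Pr[V(\mathsf A(S))=1\ \text{ and }\ \mathsf A(S,g)=\mathsf A(S,g')]=0.$$

This restricts only solutions that violate almost every constraint. Two independent scenarios must not move such a solution to the very same point.

**Proposition 1.** A problem is jump-free in each of these cases:

- (a) it is non-degenerate, as is every fixed-complexity problem;
- (b) it is $d$-compressible with $d<N_{\min}$, as is every convex program in $d<N_{\min}$ variables;
- (c) $\mathsf P$ is discrete.

**Remark 2.** For convex programs in $d$ variables, the classical bound is $1-C(v,n)\le\sum_{i<d}\binom ni v^i(1-v)^{n-i}$ for $n\ge d$; see [3, Theorem 1], and [7, Section 1.2] for its scope. Whenever it holds, letting $v\to1$ shows that $N_{\min}=d$ already makes the problem jump-free. Theorem 3(b) shows that no smaller value works in general.

By right-continuity of $C(\cdot,n)$, there is $\eta\in(0,1-\epsilon)$ such that

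$$\Delta_n:=\beta-C(\epsilon+\eta,n)>0\qquad\text{for }N_{\min}\le n<N_\star.$$

Fix any such $\eta$ and put $H=\eta^{-2}+\sum_{n=N_{\min}}^{N_\star-1}\Delta_n^{-2}$. The algorithm does not know these quantities. We can now state the main result.

**Theorem 1.** Run Algorithm 1 with the optimistic rule.

**(i)** If the problem is jump-free, then $\mathsf E[M_\infty]<\infty$. Moreover, with probability one:

- $N_t=N_\star$ for all large $t$;
- $\frac1T\sum_{t\le T}\mathbf 1[V(x_t)\le\epsilon]\to C(\epsilon,N_\star)\ge\beta$;
- $\theta_t$ tends to the expected number of support constraints among $N_\star+1$ scenarios.

**(ii)** If the problem is non-degenerate, then

$$\mathsf E[M_\infty]\le cH\Big(N_\star\log\frac1{1-\epsilon-\eta}+\log\frac{2N_\star H}{\delta}\Big).$$

If it is $d$-compressible with $d<N_{\min}$, then

$$\mathsf E[M_\infty]\le cH\Big(N_\star\log\frac{2N_\star H}{1-\epsilon}+\log\frac1\delta\Big).$$

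**(iii)** For every problem, jump-free or not, $\mathsf E[M_T]\le16H\lambda_T+1=O(\log T)$. With probability at least $1-\delta$, no $N_t$ exceeds $N_\star$.

The boundary case $C(\epsilon,N_\star)=\beta$ is included. For fixed complexity $d$ and $N_{\min}=1$, our $N_\star$ is that of [1] and the limit of $\theta_t$ is $d$ (Appendix A). Thus (i) yields both conclusions of [1, Theorem 1] for Algorithm 1, with the window of three sizes reduced to one.

The optimistic rule approaches $N_\star$ from below. If a safe size is known, for instance from an a priori bound, one can learn from above instead.

**Theorem 2.** Let the problem be non-degenerate, or $d$-compressible with $d<N_{\min}$. Run Algorithm 1 with the cautious rule from a size $N_1$ with $C(\epsilon,N_1)\ge\beta$.

**(i)** With probability at least $1-\delta$, $C(\epsilon,N_t)\ge\beta$ for all $t$. Also, $\Pr[V(x_t)\le\epsilon]\ge\beta-\delta(t+1)^{-3}$ for every $t$.

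**(ii)** If $C(v,N_\star)>\beta$ for some $v<\epsilon$, then $\mathsf E[M_\infty]<\infty$. In particular, almost surely $N_t=N_\star$ for all large $t$.

Both theorems rest on the next lemma. Define

$$C_k(v;N,n)=\frac1k\sum_{i=1}^k\Pr[V(y_{N,n,i})\le v],$$

so that $C_k(v;N,N)=C(v,N)$.

**Lemma 1.** Let $N_{\min}\le n<N$, $m=N-n$ and $v\in[0,1)$. Put $e_k=C_k(v;N,n)-C(v,n)$.

- (a) For every problem, $e_k\ge-(1-v)^{-m}/k$.
- (b) For a jump-free problem, $e_k\to0$.
- (c) For a non-degenerate problem, $e_k\le(1-v)^{-2m}/k$.
- (d) For a $d$-compressible problem with $d<n$, $e_k\le2nk^{-1/(2m)}$.

The proofs are in Appendices A–E.

## V. LIMITS OF SAMPLE SIZE LEARNING

We consider two classes of possibly randomized algorithms.

An *independent-sample algorithm* draws new scenarios at every step and selects $N_t$ from the pairs $(N_s,V(x_s))$, $s<t$. The algorithm of [1] is of this kind. So is any variant that changes the fitted family or reweights the data.

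A *black-box algorithm* works with a hidden i.i.d. sequence of scenarios. At each step it names $N_t$ distinct indices, old or new. It is told the solution, its cost, its risk, and which scenarios of the sequence it satisfies. Algorithm 1 is of this kind.

**Theorem 3.** Fix $\epsilon,\beta\in(0,1)$.

**(a)** Let $N_{\min}=1$ and let $w\ge0$ be an integer. There are two non-degenerate problems such that no independent-sample algorithm achieves, almost surely on both, $|N_t-N_\star|\le w$ for all large $t$.

**(b)** Let $N_{\min}<d$. There are two convex problems in $\mathbb R^d$ such that no black-box algorithm achieves, almost surely on both, $N_t=N_\star$ for all large $t$. For every such algorithm, the larger of the two values of $\mathsf E[M_T]$ is $\Omega(\log T)$.

The proof is in Appendix F. Part (a) shows that the almost sure guarantee of [1] cannot be extended to non-degenerate problems within its sampling scheme, even with a wider window. Part (b) shows that jump-freeness cannot be removed from Theorem 1(i), and that the order $\log T$ in Theorem 1(iii) is optimal.

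## VI. CONCLUSIONS

Sharing scenarios in a vanishing fraction of the steps makes the optimal sample size exactly learnable for all jump-free programs. It requires no risk oracle, no additional solves and no upper bound on the size.

Our results are theoretical, and the schedule was chosen to keep the proofs short. We do not claim that the bounds in Theorem 1(ii) are optimal. They count the wrong steps, whereas our bound on the time of the last one is exponential in $N_\star$. Time-varying problems, also raised in [1], are not treated here.

## APPENDIX

### A. Proof of Proposition 1

*(a)* Let the problem be non-degenerate, and let $S,R,R'$ be independent i.i.d. lists. We claim that, almost surely,

$$\mathsf A(S,R)=\mathsf A(S,R')\ \Longrightarrow\ \mathsf A(S,R)=\mathsf A(S).\tag{5}$$

Indeed, by (3) the common solution is also that of $(S,R,R')$, and no member of $R$ or $R'$ is a support constraint of this list. The support constraints thus lie in $S$. They give the same solution, so $S$ does too.

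If $V(\mathsf A(S))=1$, then $\mathsf A(S,g)\ne\mathsf A(S)$ almost surely. Hence (5) implies jump-freeness.

Now assume fixed complexity $d$. For a list $S$ of length $n<d$, we have $V(\mathsf A(S))=1$ almost surely. Otherwise, with positive probability, $\mathsf A(S)$ would satisfy $d+1-n$ further scenarios. The enlarged list would then have at least two sublists of length $d$ giving its solution. It follows that $C(\epsilon,n)=0$ for $n<d$, and that all members of a list of length at most $d$ are support constraints.

In a longer list, constraints outside the distinguished sublist are not support constraints, by (3). Those inside are: if one could be removed without changing the solution, the remaining list would supply a second such sublist. So the problem is non-degenerate, $N_\star\ge d$, and a list of length $N_\star+1$ has exactly $d$ support constraints.

*(b)* We use the standard compression argument [16]. For $n>d$, some sublist of length exactly $d$ gives the solution, which satisfies the other $n-d$ scenarios. A union bound gives

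$$\Pr[1-V(\mathsf A(S))\le u]\le\min\Big\{1,\binom nd u^{n-d}\Big\}\le nu,\qquad u\in[0,1],\tag{6}$$

where we used $\binom nd\le n^{n-d}$. Taking $u=0$ proves jump-freeness.

For a convex program in $\mathbb R^d$, consider the convex sets $\{x\in\mathsf X:J(x)<J(\mathsf A(S))\}$ and $\{x\in\mathsf X:g(x)\le0\}$, $g\in S$. Their intersection is empty. By Helly's theorem, a subfamily of at most $d+1$ sets has empty intersection, and it must include the first set. By (2), its at most $d$ constraints give the solution $\mathsf A(S)$.

*(c)* The solution satisfies its first scenario, which almost surely has positive probability. Its risk is therefore below one. ∎

### B. Proof of Lemma 1

Write $y_i=y_{N,n,i}$ and $q=(1-v)^m$, and let $S$ be the shared list. By (3), $y_i=\mathsf A(S)$ exactly when $\mathsf A(S)$ satisfies at least one of the $i$ completions. Hence

$$\Pr[y_i\ne\mathsf A(S)\mid S]=\big(1-(1-V(\mathsf A(S)))^m\big)^i.\tag{7}$$

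*(a)* By (7), $\Pr[V(y_i)\le v]\ge C(v,n)-(1-q)^i$. Average over $i$, using $\sum_{i\ge1}(1-q)^i\le1/q$.

*(d)* By (6), (7) and integration by parts,

$$\Pr[y_i\ne\mathsf A(S)]\le n\int_0^1(1-u^m)^i\,du\le n\int_0^\infty e^{-iu^m}du\le n\,i^{-1/m}.$$

The claim follows from $\frac1k\sum_{i\le k}i^{-1/m}\le\frac1k\sum_{i\le k}i^{-1/(2m)}\le2k^{-1/(2m)}$.

For the remaining parts, condition on $S$ and let $Y=\mathsf A(S,R)$ with $R\sim\mathsf P^m$. Define

$$D=\{x\ne\mathsf A(S):x\text{ satisfies }S,\ V(x)\le v\},\qquad \pi(x)=\Pr[J(Y)<J(x)\mid S].$$

Then $\Pr[V(y_i)\le v]\le C(v,n)+\Pr[y_i\in D]$. Each $x\in D$ satisfies $R$ with probability at least $q$, so (2) gives

$$\pi(x)+\Pr[Y=x\mid S]\ge q\qquad(x\in D).\tag{8}$$

If $y_i\in D$, then one of the $i$ solutions lies in $D$ and none of the others is cheaper. Therefore

$$\Pr[y_i\in D\mid S]\le i\,\mathsf E\big[\mathbf 1[Y\in D]\,(1-\pi(Y))^{i-1}\mid S\big].\tag{9}$$

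*(c)* By (5), for almost every $S$ the law of $Y$ has no atom other than $\mathsf A(S)$. Thus $\pi\ge q$ on $D$. Sum (9) over $i$, using $\sum_{i\ge1}i(1-q)^{i-1}=q^{-2}$.

*(b)* Call a list $S'$ *jumping* if $V(\mathsf A(S'))=1$ and the law of $\mathsf A(S',g)$, $g\sim\mathsf P$, has an atom. Definition 2 says that i.i.d. lists of length at least $N_{\min}$ are almost surely not jumping. By Fubini's theorem, almost every $S$ has the following property: for every $j\ge0$ and $\mathsf P^j$-almost every $Z$, the list $(S,Z)$ is not jumping. Fix such an $S$.

We claim that $\pi(x)>0$ for every $x\in D$. Suppose that $\pi(x)=0$. Let $\mathsf Q$ be $\mathsf P$ conditioned on $g(x)\le0$. It is well defined because $V(x)<1$, and $\mathsf Q\ll\mathsf P$. By (2), $\mathsf A(S,R)=x$ for $\mathsf Q^m$-almost every $R$. Since $\mathsf A(S)\ne x$, there is a largest $j\in\{0,\dots,m-1\}$ with

$$\mathsf Q^j\{Z:\mathsf A(S,Z)\ne x\}>0.$$

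By maximality, for $\mathsf Q^j$-almost every $Z$ we have $\mathsf A(S,Z,g)=x$ for $\mathsf Q$-almost every $g$. So $x$ is an atom of the law of $\mathsf A(S,Z,g)$ under $\mathsf P$. As $(S,Z)$ is almost surely not jumping, $V(\mathsf A(S,Z))<1$.

Using (2) again, there is a set of lists $Z$ of positive $\mathsf P^j$-measure on which $\mathsf A(S,Z)$ is cheaper than $x$ and has risk below one. With positive probability this solution satisfies the remaining $m-j$ scenarios, and then it equals $Y$. This contradicts $\pi(x)=0$ and proves the claim.

At most $2/q$ points have $\Pr[Y=x\mid S]\ge q/2$. By (8), all other points of $D$ have $\pi(x)\ge q/2$. With the claim, this shows that $\pi$ is bounded away from zero on $D$, so (9) tends to zero. Dominated convergence gives $\Pr[y_i\in D]\to0$. Averaging over $i$ and using (a) proves (b). ∎

### C. Risk estimation from stored scenarios

We use Hoeffding's inequality [17]: an average of $k$ independent $[0,1]$-valued variables differs from its mean by more than $a$ with probability at most $2e^{-2ka^2}$.

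**Lemma 2.** Fix $v_\circ\in[0,1)$ and either rule. For each $t\ge2$ there is an event $G_t$, of probability at least $1-\delta(t+1)^{-3}$, on which the following hold. Every available output $y$ satisfies $|\hat V_t(y)-V(y)|\le\eta_t$. Whenever $k=k_t(N,n)\ge1$ and $v\in\{\epsilon,v_\circ\}$,

$$\Big|\frac1k\sum_{i=1}^k\mathbf 1[V(y_{N,n,i})\le v]-C_k(v;N,n)\Big|\le\sqrt{\frac{\lambda_t}{k}}.$$

*Proof.* Put $\tau=N_1+t$. All sizes, row numbers and output indices used before step $t$ are at most $\tau$. So each available output belongs to a fixed family of at most $\tau^3$ random variables. This family consists of the solutions of the first $N$ entries of row $r$, for $N,r\le\tau$, and the trial outputs with indices at most $\tau$.

Each member $y$ depends on at most one of the scenarios $h_r$. Replace that scenario in $\hat V_t$ by an independent copy. This changes $\hat V_t(y)$ by at most $2/t\le\sqrt{\lambda_t/t}$. Conditionally on $y$, the modified average is within $\sqrt{\lambda_t/t}$ of $V(y)$, except with probability $2e^{-\lambda_t}$.

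For each fixed triple $(N,n,k)$ and each $v$, the second inequality fails with probability at most $2e^{-\lambda_t}$. There are at most $\tau^3$ triples. The total failure probability is at most $6\tau^3e^{-\lambda_t}=\delta\tau^{-3}$. ∎

Let $\sigma$ be the last $t$ at which $G_t$ fails, with $\sigma=0$ if none fails. Then

$$\Pr[\sigma>0]\le\mathsf E[\sigma]\le\sum_{t\ge2}t\,\delta(t+1)^{-3}\le\delta.\tag{10}$$

### D. Proof of Theorem 1

*Outline.* Part 1 uses the fresh steps to show that only logarithmically many steps are wrong. The size $N_\star$ is then used in most steps, so the number of its trials grows polynomially with time. Part 2 shows that these trials eventually exclude all smaller sizes for good.

*Preliminaries.* Apply Lemma 2 with $v_\circ=\epsilon+\eta$. On $G_t$, Lemma 1(a) gives $U_t(N,n)\ge C(\epsilon,n)$ for every available pair. Hence

$$N_t\le N_\star\quad\text{on }G_t.\tag{11}$$

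If also $t\ge16\lambda_t/\eta^2$, then $2\eta_t\le\eta$. With $k=k_t(N,n)$, we obtain

$$U_t(N,n)\le C_k(\epsilon+\eta;N,n)+2\sqrt{\frac{\lambda_t}{k}}+\frac{(1-\epsilon)^{-(N-n)}}{k}.\tag{12}$$

*Part 1.* Consider a wrong step $t\le T$ with $t>\sigma$ and $t\ge16\lambda_T/\eta^2$. By (11), $N_t=n<N_\star$. Let $k=k_t(n,n)$. If $k\ge1$, the rule and (12) give

$$\beta\le U_t(n,n)\le\beta-\Delta_n+3\sqrt{\lambda_T/k}.$$

In all cases, therefore, $k\le9\lambda_T/\Delta_n^2$. By (S1), the size $n$ has been used at most $12\lambda_T/\Delta_n^2$ times before step $t$. So at most $12\lambda_T/\Delta_n^2+1$ of the steps considered have size $n$. Adding the steps left aside, we get

$$M_T\le16H\lambda_T+\sigma.\tag{13}$$

Together with (10) and (11), this proves (iii).

*Part 2.* Let the problem be jump-free. By Lemma 1(b), there is $\kappa\ge1$ such that, for all $k\ge\kappa$ and $N_{\min}\le n<N_\star$,

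$$C_k(\epsilon+\eta;N_\star,n)+\frac{(1-\epsilon)^{-(N_\star-n)}}{k}\le\beta-\frac{\Delta_n}{2}.\tag{14}$$

Let $T_0$ be the smallest positive integer such that

$$t\ge2N_\star^2(\kappa+17H\lambda_t)^4\qquad\text{for all }t\ge T_0.\tag{15}$$

Take $t>\max\{T_0,4\sigma\}$. Since $H\lambda_t\ge1$, (15) implies $1+16H\lambda_t\le t/4$ and $t\ge16\lambda_t/\eta^2$. By (13), the size $N_\star$ has been used at least $t/2$ times before step $t$. By (S2) and (15), every admissible $n<N_\star$ has

$$k_t(N_\star,n)\ge\lfloor\kappa+17H\lambda_t\rfloor>\kappa+16H\lambda_t.$$

Now (12), (14) and $H^{-1/2}\le\Delta_n$ give

$$U_t(N_\star,n)<\beta-\frac{\Delta_n}{2}+\frac1{2\sqrt H}\le\beta.$$

All smaller sizes are excluded, so $N_t=N_\star$ by (11). Consequently $M_\infty\le M_{T_0}+4\sigma$, and

$$\mathsf E[M_\infty]\le16H\lambda_{T_0}+5.\tag{16}$$

From some step on, only $N_\star$ is used. Its reuse steps have density zero and its fresh outputs are i.i.d. The strong law of large numbers gives the stated frequency. Since $\eta_t\to0$ and $G_t$ holds eventually, it also gives

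$$\theta_t\to(N_\star+1)\,\mathsf E[V(y_{N_\star,N_\star,1})].$$

By (3), a constraint is a support constraint exactly when the solution of the others violates it. By symmetry, the limit is the expected number of support constraints among $N_\star+1$ scenarios; this is the identity of [11]. Part (i) is proved.

*Conclusion.* Put $Q=2N_\star\kappa H/\delta$. Since $N_1\le N_\star$, we have $\lambda_t\le c(N_\star/\delta)t^{1/8}$. The right side of (15) is thus at most $cQ^6\sqrt t$, and $T_0\le cQ^{12}$. By (16),

$$\mathsf E[M_\infty]\le cH\log Q.$$

By Lemma 1(c) and 1(d), respectively, (14) holds with

$$\kappa=4\sqrt H\,(1-\epsilon-\eta)^{-2N_\star}\qquad\text{and}\qquad\kappa=\Big(\frac{8N_\star\sqrt H}{1-\epsilon}\Big)^{2N_\star}.$$

Substituting these values proves (ii). ∎

### E. Proof of Theorem 2

On $G_t$, Lemma 1(c) or 1(d) gives

$$L_t(N,n)\le C_k(\epsilon;N,n)-b_k(N,n)\le C(\epsilon,n).$$

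So $C(\epsilon,N_t)\ge\beta$ and $N_\star\le N_t\le N_1$ on $G_t$. The same holds at $t=1$ by assumption. Part (i) follows from (10), Lemma 2 and (4).

For (ii), apply Lemma 2 with $v_\circ=v$. Let $t>\max\{4,4\sigma\}$. At least $t/2$ earlier steps used sizes in $[N_\star,N_1]$, so one such size $N$ was used at least $t/(2N_1)$ times. By (S2),

$$k=k_t(N,N_\star)\ge\big\lfloor(t/(2N_1^3))^{1/4}\big\rfloor.$$

Once $k\ge1$ and $2\eta_t\le\epsilon-v$, Lemmas 1(a) and 2 yield

$$L_t(N,N_\star)\ge C(v,N_\star)-\frac{(1-v)^{-N_1}}{k}-2\sqrt{\frac{\lambda_t}{k}}-b_k(N,N_\star).$$

The subtracted terms tend to zero as $t\to\infty$, uniformly over the possible $N$ and $k$. So there is a deterministic $T_1$ such that $N_t=N_\star$ for all $t>\max\{T_1,4\sigma\}$. By (10), $\mathsf E[M_\infty]\le T_1+4$. ∎

### F. Proof of Theorem 3

*(a) A family of programs.* Fix numbers $a_k\in(0,1)$, $k\ge1$. Call a set $F\subset[0,\epsilon]$ with $k\ge1$ elements *admissible* if $\max F\le\epsilon a_k^{1/k}$. Then $k$ independent uniform points of $[0,\epsilon]$ form an admissible set with probability $a_k$.

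Decisions are subsets of $[0,1]$ of two kinds:

- finite sets $x$, with cost $|x\cap[0,\epsilon]|+1-1/(|x|+2)$;
- sets $F\cup(\epsilon,1]$ with $F$ admissible, with cost $|F|$.

A scenario is a uniform point $u\in[0,1]$, and its constraint is $u\in x$.

View a sample $S$ as a set, and let $F=S\cap[0,\epsilon]$. If $F$ is admissible, the unique solution is $F\cup(\epsilon,1]$. Its risk is $\epsilon$, and almost surely its support constraints are the points of $F$. Otherwise the unique solution is $S$. Its risk is one, and almost surely all points are support constraints. The problem is thus non-degenerate, and the law of the risk at size $n$ is determined by

$$C(\epsilon,n)=\sum_{k=1}^n\binom nk\epsilon^k(1-\epsilon)^{n-k}a_k.\tag{17}$$

This number lies in $(0,1)$ for all $n\ge1$.

*Two members of the family.* Put $\phi(n)=(1-\epsilon+\epsilon z)^n-(1-\epsilon)^n$. Choose $z\in(0,1)$ so close to one that $\sup_n\phi(n)>\beta$. Since $\phi(n)\to0$, there is a maximizer $n_0$. Let $n_1=n_0+2w$, and set

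$$a_k=\frac{\beta z^k}{\phi(n_0)}\quad(k\le n_1),\qquad a_k=\frac{1+\beta}{2}\quad(k>n_1).$$

By (17), $C(\epsilon,n)\le\beta$ for $n\le n_1$, with equality at $n_0$. Also $C(\epsilon,n)\to(1+\beta)/2$, so $C(\epsilon,n_2)>\beta$ for some $n_2>n_1$.

The linear map (17) from $(a_k)_{k=1}^{n_2+w}$ to $(C(\epsilon,n))_{n=1}^{n_2+w}$ is triangular and invertible. Every sufficiently small perturbation of the latter vector is therefore realized with all $a_k\in(0,1)$. For a small $\gamma>0$, define two problems.

- Problem I lowers $C(\epsilon,n)$ by $\gamma$ for $1\le n\le n_1$, and keeps it unchanged for $n_1<n\le n_2+w$.
- Problem II has the same values as Problem I up to $n_2+w$, except that $C(\epsilon,n_0)=\beta+\gamma$.

Their optimal sizes satisfy $n_1<N_\star^{\rm I}\le n_2$ and $N_\star^{\rm II}=n_0$. Their risk laws coincide at all sizes in $W=[N_\star^{\rm I}-w,N_\star^{\rm I}+w]$, and all these sizes exceed $n_0+w$.

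*Change of measure.* Suppose an algorithm succeeds on Problem I. For some $T$, the event $E=\{N_t\in W\text{ for all }t>T\}$ then has positive probability. Let $\Lambda>0$ be the likelihood ratio, II against I, of the first $T$ observations. Later observations with sizes in $W$ contribute a factor of one. Hence, for all $T'>T$,

$$\Pr\nolimits_{\rm II}[N_t\in W\text{ for }T<t\le T']\ge\mathsf E_{\rm I}[\Lambda\,\mathbf 1[E]]>0.$$

Letting $T'\to\infty$ gives $\Pr_{\rm II}[E]>0$, so the algorithm fails on Problem II.

*(b)* Let $\mathsf X=\mathbb R^d$ and $J(x)=\|x-e\|_2^2$, where $e$ is a fixed unit vector. Scenario $i$ is built from a standard Gaussian vector $u_i$ and an independent Bernoulli coin $z_i$ of parameter $p$. It is $g_i(x)=\|x\|_2$ if $z_i=1$, and $g_i(x)=|u_i^\top x|$ otherwise.

For almost every sequence $(u_i)$, the following holds for all finite index sets $I$ and all values of the coins.

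- If $|I|\ge d$, or $z_i=1$ for some $i\in I$, the solution is $0$. It has risk zero and satisfies all scenarios.
- Otherwise the solution is the projection of $e$ on $\{u_i:i\in I\}^\perp$. It is nonzero, has risk one, and satisfies exactly the scenarios in $I$.

Thus $C(\epsilon,n)=1-(1-p)^n$ for $n<d$, and $C(\epsilon,d)=1$. Choose $p_1,p_2\in(0,1)$ with $1-(1-p_1)^{d-1}<\beta<p_2$. The optimal sizes are $d$ and $N_{\min}$, respectively.

Condition on $(u_i)$ and on the algorithm's own randomness. A step of size at least $d$ reveals nothing about the coins, and any other step is determined by querying fewer than $d$ of them. The first $T$ steps therefore form a decision tree on the coins.

Let $K_T=|\{t\le T:N_t\ne d\}|$ and $\rho=(1-p_2)/(1-p_1)\in(0,1)$. A leaf with $K_T\le K$ involves at most $dK$ coins. Each coin value is at least $\rho$ times as likely under $p_2$ as under $p_1$. Summing over leaves and removing the conditioning gives

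$$\Pr\nolimits_2[K_T\le K]\ge\rho^{dK}\Pr\nolimits_1[K_T\le K].\tag{18}$$

Letting $T\to\infty$, we see that if $N_t=d$ eventually with probability one under $p_1$, then this has positive probability under $p_2$. This proves the first claim.

For the second, let $\mu=\max\{\mathsf E_1[M_T],\mathsf E_2[M_T]\}$. Under $p_1$ we have $M_T=K_T$, so $\Pr_1[K_T\le2\mu]\ge1/2$ by Markov's inequality. Under $p_2$ we have $M_T\ge T-K_T$. By (18),

$$\mu\ge\tfrac12\,\rho^{2d\mu}\,(T-2\mu),$$

which forces $\mu=\Omega(\log T)$. ∎
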